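\documentclass[11pt]{article}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title{\Large \bf A Short Correctness Proof for TP-Resolution\\
with a Corrected Stopping Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TP-resolution, due to Shen, Yuan, You and Zhou, adds tabling to Prolog
without suspending any subgoal. Their main theorem says that it has the same
answers as SLD-resolution on positive logic programs with the
bounded-term-size property. As printed, the theorem is false. A global flag
can stop answer iteration too soon, and a rule that completes tables early
can drop an answer that is an instance of another.

In this paper, we make the flag local and give a short proof for the
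corrected algorithm. On every positive program with the bounded-term-size
property it terminates, returns only SLD-answers, and returns a
generalization of each SLD-answer. If early completion is confined to ground
subgoals, the two sets of answers are equal up to renaming. The proof also
covers every run of the uncorrected algorithm in which no iteration stops
too soon. Completeness follows from one lemma on the flow of control and one
induction on the length of a refutation.
\end{abstract}

\section{Introduction}

Tabling removes infinite loops from Prolog by storing the answers of a
subgoal and reusing them for its variants. OLDT-resolution \cite{TS86} and
SLG-resolution \cite{CW96} suspend a variant until answers arrive.
TP-resolution \cite{SYYZ} keeps Prolog's single stack instead. A subgoal
that repeats an ancestor skips the clauses up to the one that the ancestor
is using. To recover the answers lost in this way, the subgoal at the top of
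the loop is evaluated repeatedly. In addition, clauses that are believed to
be exhausted are withdrawn, and tables that are believed to be complete are
closed.

The main theorem of \cite{SYYZ} is its Theorem 4.3.\footnote{All references
to \cite{SYYZ} are to the arXiv version.} It states that, for a positive
program with the bounded-term-size property, the tree built by Algorithm 2
of that paper has the same answers as the left-most SLD-tree. The proof
takes an SLD-derivation with a nest of loops, replaces the innermost loop by
a tabled answer, and repeats this once per iteration. It takes for granted
that iteration stops only at a fixpoint and that withdrawing clauses loses
nothing.

The statement needs two corrections before it can be proved.
\begin{enumerate}
\item Section 2 of \cite{SYYZ} explains that an iteration is to stop after a
round that adds no answer to any table. Algorithm 2 tests this with a single
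global flag, which a nested iteration may reset. Logical consequences of the
program are then lost. Giving each node its own flag restores the intended
test.
\item A table is closed as soon as it gets a variant of its own subgoal as
an answer. We call this {\em early completion}. It is logically harmless,
but when it is applied to non-ground subgoals, the two sets of answers need
agree only up to instances.
\end{enumerate}
With these corrections we prove the theorem for all positive programs with
the bounded-term-size property. Clause skipping, clause withdrawal, the
immediate return of answers, nested iteration and non-tabled predicates are
all retained, and no result of \cite{SYYZ} is assumed.

The main idea is to ignore how answers build up from round to round. We
single out certain calls, named {\em settled}, which include the top goal.
We show that, early completion apart, each clause matching a settled call is
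applied {\em somewhere} in the tree in such a way that only settled calls
are made and all results reach the given call. Induction on the length of a
refutation then shows that a settled call misses nothing. We never unroll a
loop, count the iterations needed for an answer, or maintain an invariant
about the meaning of the flags.

Several ingredients are old. Iterating until the tables stop changing goes
back at least to ET$^*$ \cite{Di87}, and induction on refutation length is a
standard way to prove tabling complete (see \cite{TS86,MN12}; the latter
also repairs an incomplete iterative method). SLT-resolution \cite{SLT} and
SLTNF-resolution \cite{SLTNF} rebuild the whole tree in each iteration. The
proof for the latter again unrolls loops, and its early completion is for
ground subgoals only. Zhou, Sato and Shen \cite{ZSS08} test for new answers
separately at each top-most looping subgoal, and refer to \cite{SYYZ} for
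the theory. Nested local iteration has been formally verified for the
top-down solver of abstract interpretation \cite{STS24}. Thus neither
correction is a new device. What we contribute is the counterexamples, of
which we know no earlier report, and the argument by settled calls.

Section 2 gives the counterexamples and illustrates the argument. Section 3
defines the algorithm, and Section 4 contains the proofs.

Our terminology follows \cite{Ld87}. Programs are finite and positive.
Atoms and lists of atoms are compared up to variable renaming, and clauses
and answers are renamed apart before use. We write $E' \geq E$ if $E$ is an
instance of $E'$. A clause {\em matches} an atom if its head unifies with
it. An {\em SLD-answer} of an atom $A$ is an atom $A\sigma$, where $\sigma$
is computed by an SLD-refutation of $\leftarrow A$ under the left-most rule.

\section{Illustrative Examples}

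Take the top goal $\leftarrow p(X)$ and the following function-free program,
in which both predicates are tabled.
\begin{tabbing}
\hspace{.2in} $P_1$: \= $p(X) \leftarrow q(X).$ \`$C_{p_1}$ \\
\> $q(b) \leftarrow p(Y).$ \`$C_{q_1}$ \\
\> $q(a).$ \`$C_{q_2}$ \\
\> $q(c) \leftarrow q(c).$ \`$C_{q_3}$
\end{tabbing}
The SLD-answers are $p(a)$ and $p(b)$. Algorithm 2 proceeds as follows,
where the case numbers are those of \cite{SYYZ}.
\begin{enumerate}
\item The subgoal $p(X)$ calls $q(X)$, which calls $p(Y)$ through $C_{q_1}$.
This loop makes the node of $p(X)$ an iteration node (Case 4.1). Since
$p(Y)$ has neither a tabled answer nor a later clause, it fails (Case 4.3).
\item The subgoal $q(X)$ uses $C_{q_2}$. The answers $q(a)$ and $p(a)$ are
tabled, the global flag $NEW$ becomes 1, and $X=a$ is returned.
\item The subgoal $q(X)$ uses $C_{q_3}$ and calls $q(c)$, which is not a
variant of it. As $q(c)$ calls itself, its node becomes a second iteration
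node. It sees $NEW=1$, sets $NEW=0$ and iterates (Case 4.2.2). It finds
nothing and fails (Case 4.2.1). Then $q(X)$ fails.
\item The subgoal $p(X)$ sees $NEW=0$, closes its table and fails
(Case 4.2.1).
\end{enumerate}
The answer $X=b$ is never returned.

With a flag of its own, $p(X)$ makes a second round, which yields $X=b$, and
a third, which yields nothing. In the third round $p(Y)$ skips $C_{p_1}$.
But $p(X)$ applies that clause in the same round, while the tables stand
still, so $p(Y)$ gets all its results. Likewise $q(X)$ skips $C_{q_2}$ and
$C_{q_3}$, which have been withdrawn. But they were applied in the first
round without any loop through $q(X)$, and their results are in the table.
So each skipped clause has a substitute elsewhere in the tree. Lemma
\ref{key} is the general form of this observation.

The second correction concerns programs such as
\begin{tabbing}
\hspace{.2in} $P_2$: \= $p(X). \qquad p(a). \qquad p(X) \leftarrow p(X).$
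\end{tabbing}
The SLD-answers of $p(X)$ are $p(X)$ and $p(a)$. The first clause triggers
early completion, so only $p(X)$ is returned.

\section{TP-Resolution}

This section restates Algorithm 2 of \cite{SYYZ} in a form convenient for
the proofs, and then corrects its stopping test.

\subsection{Tables, Calls and Applications}

We use two operations on lists of atoms. If a clause
$C = H \leftarrow B_1,\ldots,B_n$ matches $A$ with mgu $\theta$, put
\[ res(A,C) = (B_1,\ldots,B_n,A)\theta . \]
Let $E$ be a list with first atom $B$, and let $F=B\sigma$, where $F$ is
renamed apart from $E$ and $\sigma$ binds only variables of $B$. Then $E[F]$
denotes $E\sigma$ with its first atom deleted. These operations have two
elementary properties.

\begin{enumerate}
\item[(S1)] {\em The SLD-answers of $A$ are exactly the atoms
$res(A,C)[F_1]\cdots[F_n]$ in which each $F_i$ is an SLD-answer of the first
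atom of the list to which it is applied.} Indeed, a left-most refutation is
one step with a clause $C$, followed by refutations of the body atoms in
turn. Each of these is shorter than the whole.

\item[(S2)] {\em If $A' \geq A$ and $C$ matches $A$, then $C$ matches $A'$
and $res(A',C) \geq res(A,C)$. If $E' \geq E$ and $F' \geq F$, then
$E'[F'] \geq E[F]$ whenever both are defined.} Indeed, $res(A,C)$ is the
most general instance of $(B_1,\ldots,B_n,H)$ whose last atom is an instance
of $A$, and $E\sigma$ is the most general instance of $E$ whose first atom
is an instance of $F$. The same statements hold with ``is a variant of'' in
place of $\geq$.
\end{enumerate}

Fix a program $P$ and a top goal $G_0 = \leftarrow A_1,\ldots,A_m$ with
variables $\vec{Y}$. Add the clause
$ans(\vec{Y}) \leftarrow A_1,\ldots,A_m$, where $ans$ is a new predicate,
and identify answers to $G_0$ with instances of $ans(\vec{Y})$. The {\em
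tabled} predicates are any set of predicates, excluding $ans$, that contains
all those on cycles of the dependency graph.

A tabled atom $A$ shares a table $TB(A)$ with all its variants. The table
holds a list of answers, initially empty, and a flag $COMP$, initially 0. It
also records which clauses are {\em available}; initially all are.

A goal is a sequence of atoms and {\em markers} $exit(M,H)$, where $M$ is a
node and $H$ is an atom. A node $M$ whose goal begins with an atom is a {\em
call}, and that atom is its {\em subgoal} $A_M$. Calls are said to be
tabled, or to be variants, if their subgoals are. The nodes named by the
markers in the goal of $M$ are the {\em ancestors} of $M$, closest first.
The closest is its {\em caller}. Thus the ancestors of $M$ are those calls
above it in the tree whose clause bodies are still being proved.

\begin{definition}
{\em
Let $M$ be a call with goal $\leftarrow A,R$. A child of the current node is
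created in one of two ways.
\begin{enumerate}
\item To {\em apply} a clause $H \leftarrow B_1,\ldots,B_n$ at $M$, with mgu
$\theta$, is to create a child with goal
$\leftarrow B_1\theta,\ldots,B_n\theta,exit(M,A\theta),R$.
\item To {\em pass} $F=A\sigma$ to $M$ is to create a child whose goal is
$R$, with $\sigma$ applied up to and including its first marker. We say that
$M$ {\em receives} $F$.
\end{enumerate}
An application $U$ at $M$ lasts until the algorithm backtracks to $M$. The
{\em calls of $U$} are the calls with caller $M$ created during $U$. We say
that $U$ {\em produces} $F$ if a goal beginning with $exit(M,F)$ is created
during $U$.
}
\end{definition}

The {\em list} of a node consists of the atoms before its first marker,
followed by the atom inside that marker. The definition gives at once:
\begin{enumerate}
\item[(A)] {\em An application $U$ of $C$ at $M$ starts with a node whose
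list is $res(A_M,C)$. Whenever a call of $U$ with list $E$ receives $F$, a
node with list $E[F]$ is created. Each of these nodes either is a call of
$U$ or has a one-atom list, which $U$ thereby produces. All calls and
products of $U$ arise in this way.}
\end{enumerate}

\subsection{TP-Trees and the Stopping Test}

Every call has a clause pointer, which moves from top to bottom, and a type,
which is {\em plain}, {\em top} or {\em inner}. A new call is plain.

\begin{definition}[Algorithm 2]
{\em
Set $NEW=0$ and start at a root with goal $\leftarrow ans(\vec{Y})$. The
answers that the root receives are {\em returned}. A newly created child
becomes the current node, and the current node $N$ is treated as follows.
\begin{enumerate}
\item If its goal is empty, backtrack.

\item Suppose its goal begins with $exit(M,F)$. If $M$ is not tabled, pass
$F$ to $M$. If $M$ is tabled, do two things.
\begin{itemize}
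\item If $F$ is not in $TB(A_M)$, append it and set $NEW=1$; if this new
answer is a variant of $A_M$, also set $COMP=1$ ({\em early completion}).
\item Pass to $M$ the first answer in $TB(A_M)$ that it has not received.
If there is none, backtrack.
\end{itemize}

\item If $N$ is a non-tabled call, apply the next matching clause. If there
is none, fail.

\item If $N$ is a tabled call, go through these steps, which refer to
$TB(A_N)$, until a child is created or $N$ fails.
\begin{enumerate}
\item If there are answers that $N$ has not received, pass it the first.
\item If $COMP=1$, fail.
\item (Only when $N$ first reaches this step.) If $N$ has a variant
ancestor, let $K$ be the closest. Make $N$ and all its ancestors strictly
below $K$ inner. If $K$ is plain, make it top.
\item Apply the next matching available clause, if any. If $K$ exists, only
clauses after the one that $K$ is applying are considered.
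\item If $N$ is not top, fail.
\item If $NEW=0$, set $COMP=1$ and fail. Otherwise {\em restart}: set
$NEW=0$, move the clause pointer back to the beginning, and go to (d).
\end{enumerate}
\end{enumerate}
A call that fails backtracks. To backtrack is to resume the nearest call
above the current node in the tree, or to halt if there is none. If this
ends an application $U$ of a clause $C$ at a tabled call $M$, and no call of
$U$ is inner, then $C$ becomes unavailable in $TB(A_M)$. The tree
constructed is the {\em TP-tree}.
}
\end{definition}

Every predicate in the chain of ancestors from $K$ to $N$ in (c) lies on a
cycle, so it is tabled. Hence {\em the caller of an inner call is tabled and
is not plain}. Note also that an inner call stays inner, and that no call
changes its type after it fails.

\begin{remark}
{\em
This differs from Definition 3.9 of \cite{SYYZ} only in presentation. Steps
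(a) and (b) are the opening of its Case 4, step (c) is Case 4.1, steps (d)
and (e) are Cases 4.2 and 4.3, and step (f) is Cases 4.2.1 and 4.2.2. The
types plain, top and inner are the values $(0,0)$, $(1,1)$ and $(1,0)$ of
$(node\_LOOP,node\_ITER)$. The flag $clause\_SUSP$ records that some call of
the current application is inner. Markers of tabled calls are the
$memo\_look$ subgoals, and the marker of the added root is $return$. Our
markers for other non-tabled calls merely postpone the instantiation of $R$
until it is needed. Finally, \cite{SYYZ} cuts ancestor lists at non-tabled
subgoals, which by the preceding paragraph does not affect (c).
}
\end{remark}

\begin{definition}
{\em
The restarts of a call divide the time from its creation to its failure into
{\em rounds}. If the call fails in (f), its last round is a {\em closing
round}. A run satisfies the {\em fixpoint condition} if no answer is added
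to any table during a closing round.
}
\end{definition}

This is the stopping rule described in Section 2 of \cite{SYYZ}. The run on
$P_1$ violates it.

\begin{definition}[Algorithm $2^*$]
{\em
Modify Algorithm 2 by giving each call its own flag $NEW$, initially 0.
Appending an answer sets the flags of all calls to 1. Step (f) tests and
resets only the flag of $N$.
}
\end{definition}

The flag of a call now records whether an answer has been added in its
current round. So {\em every run of Algorithm $2^*$ satisfies the fixpoint
condition}. A global count of the tabled answers, saved by each call at the
start of a round, is enough to implement these flags.

In both algorithms we also allow early completion to be confined to ground
subgoals. Everything below holds with or without this option.

\section{Characteristics of TP-Resolution}

We prove termination first, and then soundness and completeness.

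\subsection{Termination}

As in \cite{SYYZ}, $P$ has the {\em bounded-term-size} property if the sizes
of the arguments of all subgoals in the TP-tree and of all tabled answers
are bounded by a function of the largest size of an argument of the top
goal. The TP-tree meant is that of the algorithm under consideration. Every
function-free program has this property.

\begin{theorem}[Termination]
\label{term}
If $P$ has the bounded-term-size property, then Algorithm 2 (resp.\ $2^*$)
halts with a finite TP-tree.
\end{theorem}

\noindent {\bf Proof.} Up to renaming there are finitely many tabled
subgoals and tabled answers. An answer is added between any two restarts of
the same call. So each call has finitely many rounds, and each node has
finitely many children.

Among the ancestors of a call, no non-tabled predicate occurs twice, and by
(d) no two variants are applying the same clause. So the number of ancestors
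is bounded. On a fixed branch, each call is the caller of at most as many
calls as a clause has body atoms, and its marker is selected at most once.
The calls on the branch thus form, under the caller relation, a tree of
bounded depth and degree, and the branch is finite. By K\"onig's lemma the
TP-tree is finite. Each visit to a node creates a child or leaves the node
for good, so the algorithm halts. $\Box$

\subsection{Soundness and Completeness}

\begin{theorem}[Soundness and Completeness]
\label{main}
Let $P$ have the bounded-term-size property and let $G_0$ be a top goal.
Consider the run of Algorithm $2^*$, or the run of Algorithm 2 provided that
it satisfies the fixpoint condition.
\begin{enumerate}
\item[(1)] Every returned answer is an SLD-answer to $G_0$.
\item[(2)] Every SLD-answer to $G_0$ is an instance of a returned answer.
\item[(3)] If early completion is never applied to a non-ground subgoal,
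then every SLD-answer to $G_0$ is returned, up to renaming.
\end{enumerate}
\end{theorem}

By Theorem \ref{term}, every call in the run eventually fails. The proof
rests on one definition and one lemma.

\begin{definition}
{\em
A call is {\em quiet} if it is created during the closing round of one of
its ancestors. It is {\em settled} if it is quiet or never becomes inner.
}
\end{definition}

\begin{lemma}
\label{key}
In a run as in Theorem \ref{main}, let $M$ be a settled call that receives
no answer which triggered early completion, and let $C$ match $A_M$. Then
there is an application $U$ of $C$, at $M$ or at a variant of $M$, such that
all calls of $U$ are settled and $M$ receives everything that $U$ produces.
\end{lemma}

\noindent {\bf Proof.} If $M$ is not tabled, take its own application of
$C$, which has no inner call. So let $M$ be tabled. By (a), a tabled call
receives exactly the answers that are in its table when it fails. Hence it
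receives all products of any application at a variant that has ended by
then. We may also replace $M$ by any settled variant that receives only
answers received by $M$. We do so at most twice.

{\em Step 1. Suppose $M$ has a variant ancestor and does not fail in (b).}
Then $M$ executes (c) and becomes inner. Being settled, it was created in
the closing round of an ancestor $L$. Let $K$ be the most distant variant
ancestor of $M$. All variant ancestors of $M$ have gone through (c), since
they are applying clauses. So all ancestors of $M$ strictly below $K$ are
inner. But $L$ fails in (f), so it is never inner. Therefore either $K=L$,
or $L$ is an ancestor of $K$ and $K$ was created in the same round of $L$ as
$M$. In both cases $K$ is settled, and both $K$ and $M$ fail within the
closing round of $L$. By the fixpoint condition they receive the same
answers. Replace $M$ by $K$.

{\em Step 2. Suppose $M$ now fails in (b).} Early completion is excluded by
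hypothesis, so $COMP$ was set by a variant that failed earlier, in (f). That
call is never inner, so it is settled and has no variant ancestor. Replace
$M$ by it.

{\em Step 3. Now $M$ has no variant ancestor and fails in (e) or (f).} If
$C$ is unavailable when $M$ fails, let $U$ be the application whose end made
it so. No call of $U$ is inner, and we are done. Otherwise $M$ applied $C$
in its last round; let $U$ be that application. Since $C$ stayed available,
some call of $U$ is inner, so $M$ is not plain. If $M$ ends as top, then $U$
lies in the closing round of $M$. If $M$ ends as inner, then it is quiet,
and $U$ lies in the closing round of an ancestor of $M$. In both cases all
calls of $U$ are quiet. $\Box$

\bigskip
\noindent {\bf Proof of Theorem \ref{main}.} (Soundness) Each answer
received by a call was produced earlier by an application at that call or at
a variant. By (A), (S1) and induction on time, it is an SLD-answer of the
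subgoal of the call. At the root this gives (1).

(Completeness) Let $\sqsupseteq$ mean $\geq$ for (2), and ``is a variant
of'' for (3). The root is never inner, so it suffices to prove the
following.
\begin{quote}
If $M$ is settled, $A_M \sqsupseteq A$, and $F$ is an SLD-answer of $A$,
then $M$ receives some $F' \sqsupseteq F$.
\end{quote}
We use induction on the length of a refutation that computes $F$.

Suppose $M$ receives an answer that triggered early completion. This answer
is $A_M$ itself, and $A_M \geq A \geq F$. In case (3) $A_M$ is ground, so
$A_M=F$. Thus $F'=A_M$ will do.

Otherwise use (S1) to write $F=E_n$, where $E_0=res(A,C)$,
$E_{i+1}=E_i[F_{i+1}]$, and each $F_{i+1}$ is an SLD-answer of the first
atom of $E_i$ with a shorter refutation. By (S2), $C$ matches $A_M$. Take
the application $U$ given by Lemma \ref{key}. It starts with a node whose
list is $E'_0 = res(A_M,C) \sqsupseteq E_0$.

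Suppose $i<n$ and $U$ has reached a node with list $E'_i \sqsupseteq E_i$.
This node is a call of $U$, so it is settled. By the induction hypothesis it
receives some $F'_{i+1} \sqsupseteq F_{i+1}$. By (A) and (S2), $U$ then
reaches a node with list $E'_{i+1}=E'_i[F'_{i+1}] \sqsupseteq E_{i+1}$.
After $n$ such steps $U$ produces $E'_n \sqsupseteq F$, and $M$ receives it.
$\Box$

\bigskip
In particular, once both corrections are made, the statement of Theorem 4.3
of \cite{SYYZ} holds in full.

\begin{corollary}
Let the TP-tree be built by Algorithm $2^*$ with early completion confined
to ground subgoals. For every program with the bounded-term-size property
and every top goal, the TP-tree and the left-most SLD-tree have the same
answers up to renaming.
\end{corollary}

\begin{remark}
{\em
The fixpoint condition is used only in Step 1 of Lemma \ref{key}, so the
uncorrected Algorithm 2 is always sound. It violates the condition only if,
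during a closing round, $NEW$ is reset by a call lower in the tree. Theorem
\ref{main} therefore applies to it whenever no branch contains two calls
that execute (f). The hypothesis of (3) holds automatically when all tabled
answers are ground.
}
\end{remark}

\section{Conclusions and Further Work}

The printed algorithm for TP-resolution can lose answers, but the method
that its authors describe is correct. With a local stopping test it
terminates and is sound and complete on positive programs with the
bounded-term-size property. Completeness holds up to instances in general,
and up to renaming when early completion is confined to ground subgoals. The
completeness proof has two separate parts.
\begin{enumerate}
\item Lemma \ref{key} deals with skipped clauses, closed tables and
withdrawn clauses, one step for each. It involves no substitutions or
refutations.
\item The induction deals with refutations. It involves no loops or rounds.
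\end{enumerate}

We have not treated the extension to cuts in Section 4.2 of \cite{SYYZ},
which lies outside its main theorem. A cut can withdraw a clause that has
never been applied, so Lemma \ref{key} would have to be restated against an
operational semantics for cuts.

\end{document}
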